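# The saturation order of matching pursuit for almost orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Weak Greedy Algorithm with constant weakness parameter $t$ for normalized Riesz bases with bounds $1\pm\delta$, $\delta>0$. We show that, as $x=1-t+\delta/2\to0$, the largest order up to which all its realizations follow the rate of best $m$-term approximation, for all such bases, is $x^{-1}(\ln\frac1x+O(\ln\ln\frac1x))$. For matching pursuit ($t=1$, ties resolved arbitrarily) this order is $(2+o(1))\delta^{-1}\ln(1/\delta)$. The positive part follows from a Lebesgue-type inequality that holds for small $x$ under the restricted isometry property.

## 1. Introduction

Let $H$ be a real Hilbert space and let $\mathcal D$ be a dictionary, that is, a set of unit vectors with dense span. Fix $0<t\le1$. The following algorithm is the constant-parameter case of the one in [T1].

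**Weak Greedy Algorithm (WGA($t$)).** Put $f_0:=f$. For $m\ge1$:

1). Choose $\varphi_m\in\mathcal D$ with $|\langle f_{m-1},\varphi_m\rangle|\ge t\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle|$.

2). Put $f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$.

Any admissible sequence of choices is called a realization. For $t=1$ this is matching pursuit, also called the Pure Greedy Algorithm (PGA).

Livshitz and Temlyakov [LT1] determined, within two classes of variable parameters $t_k$, how weak the choice may be before convergence is lost. The general criterion was found in [T2] and put in closed form in [N]. The counterexamples of [LT1] rest on an "equalizer", which spreads the residual over new coordinates at a small cost in norm. It uses two resources: weakness, and nearly parallel dictionary elements. For general dictionaries even the PGA can be slow [DT1], [LT2], [KS].

We ask how much spreading remains possible when both resources are almost removed. The case of main interest is $t=1$, where the first is absent.

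Write $\mathcal D\in RIP(n,\delta)$ if
$$(1-\delta)\sum c_g^2\le\Big\|\sum c_gg\Big\|^2\le(1+\delta)\sum c_g^2$$
for all combinations of at most $n$ distinct elements of $\mathcal D$. If this holds for every $n$, we call $\mathcal D$ a *$\delta$-Riesz basis*. Let $\sigma_K(f)$ be the error of best approximation of $f$ by combinations of $K$ elements of $\mathcal D$. The *saturation order* $s(t,\delta)$ is the supremum of those $s$ for which
$$\sigma_m(f)=O(m^{-s})\quad\Longrightarrow\quad\|f_m\|=O(m^{-s})\tag{1.1}$$
holds for every $\delta$-Riesz basis, every $f$ and every realization of WGA($t$).

The closest published result that we know is the theorem of DeVore and Temlyakov [DT2] on $\lambda$-quasiorthogonal dictionaries. With $\lambda=1/(1-\delta)$ it gives the following.

**Theorem A.** *For the PGA and a $\delta$-Riesz basis, (1.1) holds whenever $0<s<(1-\delta)/2$.*

This bound stays below $1/2$, although there is no saturation for an orthonormal basis. Nor is there any for the orthogonal greedy algorithm when $\delta$ is small [Z], [CDD]. Under cumulative coherence assumptions, which are of $\ell_1$ type, the PGA itself converges exponentially on sparse elements [GV].

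We show that the PGA does saturate for every $\delta>0$, and we find its saturation order asymptotically. Throughout,
$$x:=1-t+\delta/2,\qquad L:=\ln(1/x),$$
and $x_0>0$ is a sufficiently small absolute constant. Section 2 contains the proof of the positive result.

**Theorem 1.** *Let $0<x\le x_0$ and $r:=(L-3\ln L)/x$. If $K,m\ge1$ and $\mathcal D\in RIP(K+m,\delta)$, then for every $f\in H$ and every realization of WGA($t$),*
$$\|f_m\|\le\max\Big\{\frac{\sigma_K(f)}x,\ \Big(\frac{CrK}m\Big)^r\|f\|\Big\},$$
*where $C$ is an absolute constant.*

In Section 3 we show that the exponent is asymptotically best possible.

**Theorem 2.** *Let $\delta>0$ and $x\le x_0$. There exist a $\delta$-Riesz basis of $\ell_2$, a finite linear combination $f$ of its elements, a realization of WGA($t$) and $c>0$ such that*
$$\|f_m\|\ge c\,m^{-(L+1)/x},\qquad m=1,2,\dots$$

For $t=1$ this realization resolves ties between maximizers in a prescribed way.

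**Corollary.** *If $\delta>0$ and $x\le x_0$, then*
$$\frac{L-3\ln L}x\le s(t,\delta)\le\frac{L+1}x .$$
*In particular, for matching pursuit,*
$$s(1,\delta)=\frac2\delta\Big(\ln\frac1\delta+O\Big(\ln\ln\frac1\delta\Big)\Big),\qquad\delta\to0 .$$

Thus, to leading order, an isometry defect $\delta$ acts like a weakness $1-t=\delta/2$. Both proofs follow the same picture. A typical step reduces a coefficient to about $x$ times its size, and a proportion $x$ of the steps can be spent on creating new coefficients.

The proof of Theorem 1 uses the dyadic argument of Rademacher and Menshov. The proof of Theorem 2 keeps the idea of repeated spreading from [LT1], but replaces nearly parallel elements by a matrix with small norm and large triangular sums. The influence of triangular truncation on cyclic Gauss–Seidel relaxation was shown by Oswald [O]; see also [OZ].

## 2. Proof of Theorem 1

In this section $C$ denotes absolute constants and $|\cdot|$ is the Euclidean norm. Note that $\delta\le2x$ and $t\ge1-x$. Define $p$ by $1/p=r+1/2$. Then
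$$x/L\le p\le2x/L,\qquad p(L-2\ln L)=x+p\ln L-px/2.\tag{2.1}$$

We may assume that $\sigma_K(f)<x\|f_m\|$. Then $f$ is the sum of a $K$-term combination and an element $w$ with $\|w\|\le x\|f_m\|$. Let $\Gamma$ consist of these $K$ dictionary elements and of $\varphi_1,\dots,\varphi_m$. Its Gram matrix $G$ satisfies $\|G-I\|\le\delta$. For $n\le m$ write
$$f_n=w+\sum_{g\in\Gamma}c_g(n)g,\qquad\rho_g(n):=\langle f_n,g\rangle\quad(g\in\Gamma).$$
Step $n$ subtracts $a_n:=\langle f_{n-1},\varphi_n\rangle$ from one coefficient, and $\|f_{n-1}\|^2-\|f_n\|^2=a_n^2$. Since $\|w\|\le x\|f_n\|$,
$$\big||c(n)|^2-\|f_n\|^2\big|\le Cx\|f_n\|^2,\qquad|\rho(n)-c(n)|\le Cx\|f_n\|.\tag{2.2}$$

For $\lambda>0$ let $n(\lambda)$ be the first $n$ with $\sup_{g\in\mathcal D}|\langle f_n,g\rangle|\le\lambda$. Then
$$|a_n|\ge t\lambda\qquad\text{for }1\le n\le n(\lambda).\tag{2.3}$$
When $n(\lambda)\le m$, put
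$$e(\lambda):=\|f_{n(\lambda)}\|^2,\qquad\Phi(\lambda):=\sum_{g\in\Gamma}|c_g(n(\lambda))|^p.$$

**Lemma 2.1.** *Let $\mu:=\frac12p\ln L$. If $n(\lambda/2)\le m$, then*
$$\Phi(\lambda/2)-\Phi(\lambda)\le\mu\lambda^{p-2}\big(2e(\lambda/2)-e(\lambda)\big).$$

*Proof.* By homogeneity take $\lambda=1$, and write $e=e(1)$, $e'=e(1/2)$. Let $Q$ be the power of $2$ with $x^{-2}\le Q<2x^{-2}$. For $0\le b\le Q$ put $\lambda_b=2^{-b/Q}$, and let $c^b,\rho^b$ be the vectors at time $n(\lambda_b)$. Thus $\|\rho^b\|_\infty\le\lambda_b$. The steps $n(\lambda_b)<n\le n(\lambda_{b+1})$ form *round* $b$.

*Step 1: a maximal inequality.* Put $\varepsilon_g:=\max_b|\rho_g^b-c_g^b|$. For $b<b'$, by (2.3),
$$(1-\delta)|c^b-c^{b'}|^2\le\langle\rho^b-\rho^{b'},c^b-c^{b'}\rangle\le2\sum|a_n|\le\frac4t\sum a_n^2,$$
where the sums run over rounds $b,\dots,b'-1$. So the squared norms of the increments of $c^b$ over the dyadic intervals of any one length add up to at most $Ce$.

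We have $\rho^b-c^b=\rho^0-c^0+(G-I)(c^b-c^0)$, and $c^b-c^0$ is a sum of dyadic increments, at most one of each length. In each coordinate, bound the term of a given length by the $\ell_2$-sum of all terms of that length. There are at most $CL$ lengths, so (2.2) gives
$$\sum_g\varepsilon_g^2\le Cx^2L^2e.\tag{2.4}$$

*Step 2: a budget for each round.* A *visit* is a pair $(g,b)$ such that $g$ is chosen in round $b$. To a visit we attach the numbers
$$c=c_g^b/\lambda_b,\quad c'=c_g^{b+1}/\lambda_b,\quad\rho=\rho_g^b/\lambda_b,\quad\Delta=c-c',\quad A=\sum(a_n/\lambda_b)^2,$$
the last sum being over the steps of round $b$ with $\varphi_n=g$. We have $|\rho|\le1$, and each of these steps satisfies $|a_n|/\lambda_b\ge t_1:=t2^{-1/Q}$. The sum $S$ of the numbers $A$ over all visits satisfies $e-e'\le S\le4e$.

Put $y:=1/t_1-1+\delta/2=x+O(x^2)$, and define the *deficit* of a visit by
$$d:=\tfrac12\big(A+(1-\delta)\Delta^2\big)-\rho\Delta+yA.$$
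Expanding the square of the norm gives
$$\sum_{\text{round }b}a_n^2=e(\lambda_b)-e(\lambda_{b+1})\le2\langle\rho^b,c^b-c^{b+1}\rangle-(1-\delta)|c^b-c^{b+1}|^2.$$
Dividing by $2\lambda_b^2$ and summing over $b$, we obtain
$$\sum_{\text{visits}}d\le yS.\tag{2.5}$$

If a visit consists of one step, then $A=\Delta^2$ and $|\Delta|/t_1\ge1\ge|\rho|$, so
$$d=|\Delta|\,|\Delta/t_1-\rho|.\tag{2.6}$$
For every visit, minimization in $\Delta$ gives
$$d\ge\frac A2-\frac{\rho^2}{2(1-\delta)}.\tag{2.7}$$
A visit with several steps has $A\ge2t_1^2$, and hence $d\ge1/4$. In particular, all deficits are nonnegative.

*Step 3: most visits are regular.* Call a visit *regular* if $d\le xL^2$ and $\varepsilon_g\le xL^2$. We claim that
$$\sum_{\text{irregular visits}}A\le Ce/L^2.\tag{2.8}$$
By (2.5), at most $Ce/L^2$ visits have $d>xL^2$. Since $A\le2d+2$ by (2.7), their contribution to (2.8) is at most $Ce/L^2$.

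It remains to treat $B:=\{g:\varepsilon_g>xL^2\}$, which has at most $Ce/L^2$ elements by (2.4). Let $A_g$ be the sum of $a_n^2$ over the steps of all rounds with $\varphi_n=g$. If $g\notin B$ is first chosen in round $b$, then $|c_g^0|=|c_g^b|\le\lambda_b+xL^2$ and $A_g\ge t_1^2\lambda_b^2$. Therefore
$$(c_g^0)^2-(c_g^Q)^2\le(1+CxL^2)A_g\qquad(g\notin B).$$
This also holds if $g$ is never chosen. By (2.2),
$$\sum_gA_g=e-e'\le|c^0|^2-|c^Q|^2+Cxe.$$
Subtracting the terms with $g\notin B$, we get
$$\sum_{g\in B}A_g\le\sum_{g\in B}(1+\varepsilon_g)^2+CxL^2e\le Ce/L^2.$$
This proves (2.8).

*Step 4: the change of $\Phi$.* A visit changes $\Phi$ by $\lambda_b^p(|c'|^p-|c|^p)$. There are four cases.

(a) *Regular visits.* Such a visit consists of one step. By (2.6), it has $|c'|\le CxL^2$, $|c|\ge1/2$ and $A\le1+CxL^2$. By (2.1), its contribution is at most
$$4^{-p}\big((2CxL^2)^p-1\big)\le-(x+p\ln L)+C'p$$
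with an absolute constant $C'$. By (2.8), there are at least $S-Ce/L^2$ regular visits. Together they contribute at most $-(x+p\ln L)S+Cpe$.

(b) *Irregular visits with $\varepsilon_g\le1/L$ and $|c|<1/L$.* Here $|c'|\le2$ and $|\rho|\le3/L$, so $d\ge1-C/L$ by (2.6) or (2.7). Each contributes at most $2^p\le(1+C/L)d$. By (2.5), their total is at most $xS+Cpe$.

(c) *Irregular visits with $\varepsilon_g\le1/L$ and $|c|\ge1/L$.* Each contributes at most $2^p-L^{-p}\le Cp\ln L$. By (2.8) there are at most $Ce/L^2$ of them, so their total is at most $Cpe$.

(d) *Visits with $\varepsilon_g>1/L$.* All visits to one such $g$ together contribute at most $|c_g^Q|^p\le1+\varepsilon_g\le2L^2\varepsilon_g^2$. By (2.4), the total is at most $Cx^2L^4e\le Cpe$.

Adding the four estimates gives
$$\Phi(1/2)-\Phi(1)\le-p(\ln L)S+Cpe\le-2\mu(e-e')+Cpe.$$
For small $x_0$ we have $Cp\le\mu$, and the lemma follows. $\square$

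We now complete the proof of Theorem 1. Since $|c_g|\le\min(|c_g|,\lambda)+|c_g-\rho_g|$ at time $n(\lambda)$, relation (2.2) gives
$$e(\lambda)\le2\lambda^{2-p}\Phi(\lambda).\tag{2.9}$$
Normalize $\|f\|=1$. Then $n(1)=0$, and $\Phi(1)\le2K^{1-p/2}$ by Hölder's inequality.

Let $k$ be the largest integer with $n(2^{-k})\le m$. It exists because $f_0,\dots,f_m$ are nonzero. By Lemma 2.1 and the inequality $2^{2-p}\ge2$, the quantity $\Phi(\lambda)-\mu\lambda^{p-2}e(\lambda)$ does not increase along $\lambda=1,\frac12,\dots,2^{-k}$. By (2.9) it is at least $\Phi(\lambda)/2$. Hence
$$e(2^{-l})\le8\big(2^{-l}\sqrt K\big)^{2-p},\qquad0\le l\le k.$$
By (2.3), the number of steps with $n(2^{-l})<n\le n(2^{-l-1})$ is at most $C4^le(2^{-l})$. Summing over $l\le k$ gives
$$m\le Cp^{-1}K\big(2^{-k}\sqrt K\big)^{-p}.$$
Since $(2-p)/p=2r$, we conclude that
$$\|f_m\|^2\le e(2^{-k})\le8\Big(\frac{CK}{pm}\Big)^{2r}.$$
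As $1/p\le2r$, Theorem 1 is proved.

*Proof of the lower estimate in the Corollary.* Let $0<s<r$ and $\sigma_m(f)=O(m^{-s})$. Apply Theorem 1 to $f_K$, using $\sigma_{2K}(f_K)\le\sigma_K(f)$:
$$\|f_{(M+1)K}\|\le\max\{\sigma_K(f)/x,\ (2Cr/M)^r\|f_K\|\}.$$
Choose an integer $M$ with $(2Cr/M)^r\le(M+1)^{-s}$. Then $K^s\|f_K\|$ is bounded along $K=(M+1)^j$, and (1.1) follows from the monotonicity of $\|f_m\|$. $\square$

## 3. Proof of Theorem 2

We prescribe the coefficients of all the residuals and build a Gram matrix for which they form a realization. The first ingredient is a matrix of small norm whose triangular row sums equal $1$.

For integers $N>4D$ put
$$J:=\{-D+1,\dots,N+D\},\qquad J_0:=\{D+1,\dots,N-D\}.$$
Below, $o(1)$ refers to $N\to\infty$ with the other parameters fixed, and is uniform in all indices.

**Lemma 3.1.** *For every $\zeta>0$ there is $D$ such that, for all large $N$, there is a matrix $T=(T_{ks})_{1\le k\le N,\,s\in J}$ with $\|T\|\le\zeta$, zero row sums, zero column sums, and the following properties. Put*
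$$Z_k(v):=\sum_{s\le v}T_{ks},\qquad Y_s(U):=-\sum_{k\le U}T_{ks},\qquad\gamma_s:=Y_s(U_s),$$
*where $0\le U\le N$ and $U_s$ is the number of $k\in\{1,\dots,N\}$ with $k<s$. Then:*

(i) *$Z_k(k)=1$ and $-o(1)\le Z_k(v)\le1$;*

(ii) *$|Y_s(U)|\le1+o(1)$, and $\gamma_s-Y_s(U)\le1+o(1)$ for $U\le U_s$;*

(iii) *$\gamma_s\ge0$ on $J$, and $\gamma_s$ equals a constant $\gamma\ge1$ on $J_0$.*

*Proof.* Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. Put
$$z(j):=1-\frac{H_{\min(|j|,D)}}{H_D},\qquad\bar z(v):=\frac1N\sum_{k=1}^Nz(k-v),\qquad Z_k(v):=\frac{z(k-v)-\bar z(v)}{1-\bar z(v)},$$
and $T_{ks}:=Z_k(s)-Z_k(s-1)$. We have $Z_k(-D)=Z_k(N+D)=0$ and $\sum_kZ_k(v)=0$, so the row and column sums vanish. Since $0\le\bar z\le2D/N$, property (i) holds.

Next, $\bar z(s)-\bar z(s-1)=(z(1-s)-z(N+1-s))/N$. This is $O(1/N)$ and vanishes on $J_0$. Hence $T$ differs from the matrix
$$\frac{z(k-s)-z(k-s+1)}{1-\bar z(s)}$$
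in at most $4D$ columns, by entries $O(1/N)$. The numerator is a section of a convolution whose symbol has modulus
$$\frac2{H_D}\Big|\sum_{j=1}^D\frac{\sin((j-\frac12)\xi)}j\Big|,\qquad|\xi|\le\pi.$$
The sum is bounded by an absolute constant: use $|\sin u|\le|u|$ for $j\le1/|\xi|$ and Abel summation for the other terms. Thus $\|T\|\le C/H_D+o(1)$, which determines the choice of $D$.

Telescoping in $k$ gives
$$Y_s(U)=z(U+1-s)-\Big(1-\frac UN\Big)z(1-s)-\frac UNz(N+1-s)+o(1).$$
This proves (ii), because $0\le z\le1$ and $z(1-s)\ne0$ implies $U_s\le D$. For $2\le s\le N$ it also gives $\gamma_s\ge1/H_D-o(1)>0$. For the other $s$ we have $U_s\in\{0,N\}$, so $\gamma_s=0$. Finally, $\gamma_s=1/(1-\bar z(D))$ for every $s\in J_0$. $\square$

For a symmetric matrix $F$ with zero diagonal on an ordered index set, write
$$F_i^-:=\sum_{j<i}F_{ij},\qquad F_i^+:=\sum_{j>i}F_{ij}.$$
The next lemma will compensate for the variation of $\gamma_s$ near the ends of $J$.

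**Lemma 3.2.** *Fix $0<\kappa<1$ and $0<\eta<1/4$. For large $N$ and every $q\in[1-2\eta,1-\eta]$ there is a symmetric matrix $F$ on $J$, with nonnegative entries and zero diagonal, such that $\|F\|\le5\eta$ and*
$$\kappa F_s^-+F_s^+=(1-\kappa)(1-q\gamma_s),\qquad s\in J.\tag{3.1}$$

*Proof.* Denote the right side by $h_s$, and its value on $J_0$ by $h$. Then
$$(1-\kappa)\eta-o(1)\le h\le2\eta,\qquad h-o(1)\le h_s\le1.$$
Give weight $\xi$ to each pair $\{s,s+1\}$ that meets $J_0$. For $s\notin J_0$, let $h_s'$ be $h_s$ minus the contribution of these pairs to the left side of (3.1). Now join each $s\notin J_0$ to every point of $J_0$, with additional weight $h_s'/|J_0|$ if $s\le D$ and $h_s'/(\kappa|J_0|)$ if $s>N-D$.

Then (3.1) holds outside $J_0$. On $J_0$ it reduces to the single linear equation
$$(1+\kappa)\xi+\frac1{|J_0|}\Big(\kappa\sum_{s\le D}h_s'+\frac1\kappa\sum_{s>N-D}h_s'\Big)=h.$$
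Its solution is $\xi=h/(1+\kappa)+o(1)$. Thus $0<\xi<\min h_s$, and all weights are nonnegative. The weights $\xi$ form a matrix of norm at most $2\xi$, and the additional weights have Hilbert–Schmidt norm $o(1)$. $\square$

**Parameters.** For $1-2\sqrt x\le\sigma\le1-\sqrt x$ put
$$t_*:=1-\sigma(1-t),\qquad\varepsilon:=\sigma\delta,\qquad\theta:=t_*(1-\varepsilon),\qquad\kappa:=1-\theta.$$
Then $t_*\ge t$, $0<\varepsilon<\delta$ and $\kappa=\sigma(1-t+\delta)(1+O(x))$. The function $\ln\kappa/\ln(1-\kappa)$ exceeds $1/x$, and its values at the two endpoints of the range of $\sigma$ have ratio at least $1+\sqrt x/2$. So we can fix $\sigma$ such that
$$\kappa=\theta^d\qquad\text{for an integer }d\ge4.$$
Put
$$\pi_1:=1/t_*-1,\qquad\pi_2:=\pi_1+\varepsilon,\qquad\Pi:=\pi_1+\pi_2.$$
These numbers are $O(x)$, and
$$\theta\pi_1=\kappa-\varepsilon,\qquad\theta\pi_2=\kappa(1-\varepsilon).\tag{3.2}$$
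Let $\eta:=\min(\sqrt x,(\delta-\varepsilon)/10)$ and $\beta:=(1-3\eta)\Pi/2$. We shall take $\zeta$ small in terms of these parameters, then $N$ large, and finally an integer $n_*$ large.

**Particles.** A *particle* with parameter $q\in[1-2\eta,1-\eta]$ is a set of indices consisting of $N$ *units*, numbered $k=1,\dots,N$. Each unit is a copy of $J\times\{1,2\}$, ordered lexicographically. On a unit define a symmetric matrix $P$ by
$$P_{(s,1),(s,2)}:=\varepsilon,\qquad P_{(s,\tau),(s',\tau)}:=\pi_\tau F_{ss'},$$
with $F$ from Lemma 3.2 and all other entries zero. Then $\|P\|\le\varepsilon+5\eta<\delta$.

Put $w_i:=1-P_i^-$. Relations (3.1) and (3.2) give
$$\kappa w_i-P_i^+=\theta q\pi_\tau\gamma_s,\qquad i=(s,\tau).\tag{3.3}$$
The right side is nonnegative, and $P_i^-+P_i^+\ge\varepsilon$. Consequently,
$$0\le w_i\le1,\qquad0\le P_i^+\le\kappa,\qquad0\le w_i-P_i^+\le1-\varepsilon.\tag{3.4}$$
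Since $\sum F_s^-=\sum F_s^+$, summation of (3.1) gives
$$W(q):=\sum_iw_i=(2-\varepsilon)|J|-\frac{\Pi\theta}{1+\kappa}\sum_s(1-q\gamma_s).$$
So $W$ is continuous and strictly increasing, and $|J|\le W\le2|J|$.

**The basis.** Start with disjoint sets $\mathcal P_{-d},\dots,\mathcal P_{-1}$, each consisting of $n_*$ particles with parameter $1-\eta$. Put $\mathcal B_{-1}=\emptyset$. For $j\ge0$ define
$$\mathcal P_j:=\mathcal P_{j-d}\cup\mathcal B_{j-1},\qquad n_j:=|\mathcal P_j|.$$
Let $\mathcal B_j$ consist of $b_j$ new particles with a common parameter $q$, chosen so that
$$b_jW(q)=\Pi N\sum_{\mu\in\mathcal P_j}q_\mu.\tag{3.5}$$
This is possible for large $n_*$, because $n_j\ge n_*$ and the integer multiples of the range of $W$ cover a half-line. For large $N$ we have $\beta n_j\le b_j\le n_j$. In particular, $n_{j+1}\ge\beta n_j$, and so
$$n_j\ge n_{j-d}+\beta n_{j-1}\quad(j\ge1),\qquad n_{j+d}\ge(1+\beta^d)n_j\quad(j\ge0).\tag{3.6}$$
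We say that the particles of $\mathcal P_j$ have *class* $j$ modulo $d$. Those of $\mathcal B_j$ therefore have class $j+1$.

An index is now a triple $(\mu,k,i)$: a particle, a unit, and a place in that unit. Define a symmetric matrix $G$ as follows. On each unit it equals $I-P$. For $\nu\in\mathcal B_j$ and $\mu\in\mathcal P_j$ put
$$G_{(\nu,k,i),(\mu,k',(s,\tau))}:=\omega_{\nu\mu}\,w_i^\nu\,T_{ks}\,\frac{\pi_\tau}{\Pi N},\qquad\omega_{\nu\mu}:=\frac{q_\mu}{\sum_{\mu'\in\mathcal P_j}q_{\mu'}}.\tag{3.7}$$
Entries not determined by these rules and by symmetry are zero, as are the other $\omega_{\nu\mu}$.

We estimate $\|G-I\|$. The block (3.7) for a pair $\nu,\mu$ has norm at most $\omega_{\nu\mu}\zeta\sqrt{2|J|/N}\le2\zeta\omega_{\nu\mu}$, and $\omega_{\nu\mu}\le2/n_j$. Group the columns $\mu$ of $(\omega_{\nu\mu})$ by the least $j'\ge0$ with $\mu\in\mathcal P_{j'}$. The rows in $\mathcal B_j$ meet only the groups $j'=j-ld$, $l\ge0$. By (3.6), the corresponding block has norm at most
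$$\frac2{n_j}\sqrt{b_jn_{j'}}\le2(1+\beta^d)^{-l/2}.$$
For fixed $l$ these blocks have disjoint rows and disjoint columns. Hence
$$\|G-I\|\le\varepsilon+5\eta+8\zeta\sum_{l\ge0}(1+\beta^d)^{-l/2}\le\delta$$
if $\zeta$ is small enough. The diagonal entries of $G$ equal $1$, so the columns of $G^{1/2}$ form a $\delta$-Riesz basis. If an element has coefficient vector $c$ in this basis, then its *correlations*, meaning its inner products with the basis elements, form the vector $Gc$.

**The realization.** Let $f$ have coefficient $\theta^l$ on all indices of the particles in $\mathcal P_{l-d}$, $0\le l<d$, and zero elsewhere. This is a finite linear combination.

The algorithm proceeds in *moves* $j=0,1,\dots$. Before move $j$ the coefficients are $\theta^j$ on $\mathcal P_j$, $\theta^l$ on $\mathcal P_{l-d}$ for $j<l<j+d$, and zero elsewhere. In move $j$ we take $s\in J$ in increasing order and perform the following operations.

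1). Take the particles $\mu\in\mathcal P_j$ one at a time. For $k=1,\dots,N$ choose $(\mu,k,(s,1))$ and then $(\mu,k,(s,2))$. Decrease each chosen coefficient by $\theta^{j+1}$.

2). If $1\le s\le N$, take the particles $\nu\in\mathcal B_j$ one at a time. Choose the indices of unit $s$ of $\nu$ in their order. Increase each chosen coefficient by $\theta^{j+1}$.

Afterwards the coefficients are $\kappa\theta^j=\theta^{j+d}$ on $\mathcal P_j$ and $\theta^{j+1}$ on $\mathcal B_j$, as required for the next move.

**Lemma 3.3.** *These moves form a realization of WGA($t_*$), and hence of WGA($t$).*

*Proof.* Fix $j$ and divide all coefficients by $\theta^{j+1}$. We show that the chosen index has correlation $1$ in 1) and $-1$ in 2), and that all correlations have modulus at most $1/t_*$ at all times.

The row and column sums of $T$ vanish. So a particle with constant coefficients contributes nothing to the correlations in other particles. Only $\mathcal P_j$ and $\mathcal B_j$ can make such contributions during the move.

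*Case 1: particles of $\mathcal P_j$.* Here the coefficients change from $1/\theta$ to $\kappa/\theta$. By (3.5) and (3.7), the correlation at $(\mu,k,i)$, where $i=(s,\tau)$, is
$$c_i-(Pc)_i-q_\mu\pi_\tau Y.$$
In this formula $c$ is restricted to the unit. Since all $w_i^\nu\ge0$, the number $Y$ is a convex combination of two consecutive values $Y_s(U)$.

When this index is chosen, $Y=\gamma_s$. Immediately afterwards its correlation is
$$(\kappa-\kappa P_i^--P_i^+)/\theta-q_\mu\pi_\tau\gamma_s,$$
which is zero by (3.3). So it was $1$ immediately before.

Steps at other indices of the same unit can only increase the term $-(Pc)_i$. By Lemma 3.1(ii) and $q_\mu\le1-\eta$, the correlation at all earlier times is therefore at most $1+\pi_\tau$. For $\tau=1$ this equals $1/t_*$. For $\tau=2$, the immediately preceding step raises the correlation by $\varepsilon$, so before that step the bound is $1-\varepsilon+\pi_2=1/t_*$.

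At earlier times the correlation is also at least $1-P_i^--3\pi_2\ge-3\pi_2$. At later times it lies in $[-3\pi_2,\kappa+3\pi_2]$. These bounds suffice because $x$ is small.

*Case 2: particles of class $j+1$.* This includes $\mathcal B_j$, the older particles of the class, and those to be created later. All their coefficients are $0$ or $1$. The correlation at $(\nu,k,i)$ is
$$c_i-(Pc)_i-w_iZ,$$
where $Z$ is a convex combination of $0$ and values $Z_k(v)$. Thus $-o(1)\le Z\le1$. If $\nu\in\mathcal B_j$ and its unit $k$ is being processed, then $Z=Z_k(k)=1$.

If $c_i=0$, only earlier indices of the unit can have nonzero coefficients. The correlation then lies in $[-P_i^--w_i,o(1)]=[-1,o(1)]$, and it equals $-1$ when the index is chosen. If $c_i=1$ and the unit is unfinished, it lies in $[-P_i^+,0]$. If all coefficients of the unit equal $1$, it is
$$w_i(1-Z)-P_i^+\in[-\kappa,\ 1-\varepsilon+o(1)]$$
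by (3.4).

*Case 3: all other particles.* Such a particle has a constant coefficient in $[0,1]$. By (3.4), its own contribution to each of its correlations lies in $[0,1-\varepsilon]$.

A particle of $\mathcal P_j$ can act on it only in the role of $\nu$ in (3.7). Once 1) is completed for that particle and a given $s$, the effect of these steps cancels on summation over $k$. A particle of $\mathcal B_j$ can act on it only in the role of $\mu$. The effect of a completed unit cancels on summation over $s$.

At any time at most one such group of steps is unfinished. By (3.7) and the Cauchy–Schwarz inequality, its effect has modulus at most $2\|T\|\sqrt{|J|}/N=o(1)$.

All the $o(1)$ terms are independent of $j$. So the lemma holds for large $N$. $\square$

It remains to count steps. Put $\Lambda:=(1+\beta)^{1/d}$. Since $\Lambda^{-d}+\beta\Lambda^{-1}\ge1$, relation (3.6) gives $n_j\ge\Lambda^{j-d}$ by induction. If step $m$ belongs to move $j\ge1$, then $m\ge n_{j-1}\ge\Lambda^{j-1-d}$. Also, $\|f_m\|$ is at least the norm of the residual at the end of that move, which is at least $\sqrt{1-\delta}\,\theta^{j+1}$. Hence $\|f_m\|\ge cm^{-R}$ for all $m\ge1$, where
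$$R=\frac{\ln(1/\theta)}{\ln\Lambda}=\frac{\ln(1/\kappa)}{\ln(1+\beta)}.$$
Finally, $\kappa\ge\sigma x$ and $\beta\ge(1-3\eta)\sigma x$. Therefore
$$R\le\frac{L+O(\sqrt x)}{x(1-O(\sqrt x))}\le\frac{L+1}x$$
for $x\le x_0$. This proves Theorem 2. Since $\sigma_m(f)=0$ for large $m$, it also gives the upper estimate in the Corollary.

**Remark 3.1.** In coordinates, the PGA for a Riesz basis is Gauss–Southwell relaxation for the Gram matrix. So for every $\delta>0$ there is an infinite positive definite system, with unit diagonal and $\|G-I\|\le\delta$, that has a finitely supported solution and on which this method, started from zero and with suitably resolved ties, converges no faster than a power of the number of steps.
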